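\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\ba}{\bm{\alpha}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Pf}{\mathrm{P}_{\mathrm{f}}}
\newcommand{\Pu}{\mathrm{P}_{\mathrm{u}}}
\newcommand{\ef}{\epsilon_{\mathrm{f}}}
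\newcommand{\eu}{\epsilon_{\mathrm{u}}}
\newcommand{\Ef}{E_{\mathrm{f}}}
\newcommand{\Eu}{E_{\mathrm{u}}}
\newcommand{\vf}{v_{\mathrm{f}}}
\newcommand{\wgv}{w_{\mathrm{GV}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tr}{\mathrm{T}}

\begin{document}
\title{Success-Probability Stopping for Random Linear Codes:\\ Near-Optimality among All Decoding Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ordered statistics decoding (OSD) is often terminated when the success probability of a candidate, computed from its weighted Hamming distance, passes a threshold. This paper compares that rule with arbitrary decoding algorithms. We consider random binary linear codes on a binary-input memoryless symmetric channel with finitely many outputs, and we average over the code ensemble. Given any decoder with failure probability $\ef$, undetected error probability $\eu$ and average running time $t$, we construct a decoder that only searches nested, code-independent sets of error patterns and stops by the success probability. Its two error probabilities are at most absolute constants times $\ef$ and $\eu$, and its average time at block length $n$ is $t\cdot2^{O(\sqrt{\log n\log(n/\eu)})}$. The search is built from the given decoder and need not be the re-encoding of OSD. No hardness assumption is used. The proof shows that a decoder can avoid undetected errors only by being able to find the competing codewords, and that a search which succeeds on a subexponentially small fraction of the codes can be made to succeed on all but an exponentially small fraction, at subexponential extra cost. For the binary symmetric channel, we express the exponent of the least average decoding time, for every attainable pair of positive error exponents, in terms of the complexity exponent of syndrome decoding.
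\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{andom} codes have set the standard for reliable communication ever since the work of Shannon \cite{Shannon}, and they remain close to the best possible at the short lengths required by low-latency services \cite{PPV}. Their weakness is the cost of decoding. A code without special structure has to be decoded by a generic method, and ordered statistics decoding (OSD) \cite{FL} is one of the most widely used.

OSD sorts the received symbols by reliability and selects a most reliable basis (MRB). It adds test error patterns (TEPs) to the hard decisions on the MRB, re-encodes, and ranks the resulting candidates by their weighted Hamming distance (WHD) from the received word. The correct candidate usually appears long before the TEPs are exhausted. The average complexity therefore depends on the rule that decides when to stop.

Yue, Shirvanimoghaddam, Vucetic and Li \cite{Revisit} modelled the distance of a candidate as a mixture of two distributions, one for a correct TEP and one for an incorrect TEP. From this model they derived the \emph{success probability} of a candidate, and they proposed to stop when it exceeds a threshold. The rule was developed further in \cite{PBOSD}, and a list version of the formula provides the soft output of guessing decoders \cite{SOGRAND,SOGCD}. The number of TEPs processed under ideal stopping was studied in \cite{Guesswork}. Recent alternatives include stopping by a trained neural network \cite{Neural} and stopping by a certificate of optimality \cite{Certified}.

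These works do not tell us how far the success-probability rule is from the best one. If computation is free, Forney's rule \cite{Forney} is optimal, but it sums over the whole code. The lower bounds on computation in \cite{JB,Arikan} concern decoders that examine candidates one at a time. A general algorithm has more freedom. It may match partial patterns \cite{BMA,BJMM}, change the information set \cite{Prange}, or collect statistics from dual codewords \cite{RLPN}. It may also use ideas that nobody has anticipated, as the recent subexponential decoding of sparse codes shows \cite{Silas}. The success probability ignores what the parity-check matrix says about the candidates that have not been generated. It is conceivable that some algorithm uses this information to confirm a candidate much faster than any search could exclude its competitors.

In this paper, we prove that this cannot happen for random linear codes. All results concern the uniform parity-check ensemble on a binary-input memoryless symmetric channel with finitely many outputs. Error probabilities and running times are ensemble averages. Our contributions are the following.
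\begin{itemize}
\item We show that every decoder can be replaced by one that searches fixed sets of error patterns in stages and stops by the success probability (Theorem~\ref{thm:main}). The thresholds are explicit and depend only on the error targets. The failure and undetected error probabilities grow by at most absolute constant factors. The average time grows by a factor that is polynomial in $n$ for inverse-polynomial targets, and is $2^{O(\sqrt{n\log n})}$ for exponentially small targets.

\item We prove an amplification theorem for syndrome decoding (Theorem~\ref{thm:amp}). At the price of a factor $2^{o(n)}$ in time, a success probability of $2^{-o(n)}$ over the code can be raised to $1-2^{-cn}$ for any constant $c$. Consequently, for almost every linear code, list decoding of worst-case errors has the complexity exponent of recovering a random error of the same weight from a random code (Corollary~\ref{cor:worst}).

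\item For the binary symmetric channel (BSC), we determine the exponent of the least average time of any decoder, for every attainable pair of positive error exponents (Theorem~\ref{thm:bsc}). The answer is given in terms of the complexity exponent of syndrome decoding, whose value is not known. In particular, approaching Forney's decision-feedback exponent costs as much on average, in the exponent, as list decoding up to the Gilbert--Varshamov distance.
\end{itemize}

Several tools are borrowed. The use of the Goldreich--Levin algorithm \cite{GL} with a rank-one change of the matrix follows Impagliazzo and Naor \cite{IN} and Fischer and Stern \cite{FS}, who proved pseudorandomness in this way. Our observation is that a small undetected error probability supplies the distinguisher that their argument needs. Low-rank random shifts were used for matrix multiplication in \cite{AGGS}, and success amplification for sparse planted sum problems was studied in \cite{kSUM}. Our row-by-row analysis is related to the hashing of block sources \cite{CG,Zuckerman}. To our knowledge, neither the amplification to an exponentially small failure probability nor the comparison of a stopping rule with all algorithms has appeared before.

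Section~\ref{sec:prelim} defines the model and the stopping rule. Section~\ref{sec:undetected} turns a decoder into a weak search, and Section~\ref{sec:amp} amplifies it. Section~\ref{sec:rules} proves the main theorem. Section~\ref{sec:bsc} treats the BSC, and Section~\ref{sec:conclusion} closes the paper.

\emph{Notation}: Bold letters denote vectors and matrices, and calligraphic letters denote sets. Vectors are columns, except for the rows of a matrix and their multipliers in Section~\ref{sec:amp} and Appendix~\ref{app:smooth}. Logarithms are to base $2$, and $h(\cdot)$ is the binary entropy function. For a real function $G$ on $\F^n$, we write $\widehat G(\bc)=\E_{\bu}[G(\bu)(-1)^{\bu\cdot\bc}]$ with $\bu$ uniform. Constants in $O(\cdot)$ and $\poly(\cdot)$ may depend on the channel.

\section{Preliminaries}\label{sec:prelim}

\subsection{Codes, Channels, and Decoders}

Let $n\ge2$ and $r=n-k\ge1$. The code is the kernel of a uniformly random matrix $\bH\in\F^{r\times n}$. A uniformly random codeword is sent over a binary-input memoryless symmetric channel with finitely many outputs, for example the Gaussian channel followed by a symmetric quantizer. Such a channel gives each position $u$ an independent reliability level $\alpha_u\in\{1,\ldots,q\}$, and it corrupts the hard decision $y_u$ with probability $p(\alpha_u)\le1/2$, independently of the input. We denote the error pattern by $\bZ$ and put
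\[
P(\bz)=\Pr(\bZ=\bz\mid\ba),\qquad P(\mathcal A)=\sum_{\bz\in\mathcal A}P(\bz).
\]
Up to an additive constant, $-\log P(\bz)$ is the WHD between $\by$ and $\by+\bz$. The dependence on $\ba$ is usually suppressed.

The \emph{type} of $(\ba,\bz)$ records the numbers of zeros and ones of $\bz$ at each reliability level. There are at most $N=(n+1)^{2q}$ types. For fixed $\ba$, the patterns of one type form a \emph{class}, and $P$ is constant on each class.

A \emph{decoder} is any randomized algorithm that takes $(\bH,\ba,\by)$ and returns a codeword or an erasure. It may depend on $n$, $k$ and the channel. Its running time includes all processing of $\bH$. The \emph{failure probability} $\Pf$ is the probability that it does not return the transmitted codeword. The \emph{undetected error probability} $\Pu$ is the probability that it returns a different one. These probabilities and the average time are taken over the code, the codeword, the channel and the decoder's coins.

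Let $\bs=\bH\by=\bH\bZ$ be the syndrome, and let $\cD=\{\bz:\bH\bz=\bs\}$ be its coset. We \emph{normalize} a decoder in two steps. First, $\by$ is uniform on $\cD$ given $(\bH,\ba,\bZ)$. Hence we can run the decoder from $(\bH,\ba,\bs)$ alone by drawing a new $\by$ from $\cD$, and we record an output $\hat{\bc}$ as the pattern $\by+\hat{\bc}\in\cD$. The result is an erasure if $\cD$ is empty. Second, we permute the positions uniformly at random before the run and undo the permutation afterwards. These steps add $\poly(n)$ time and change neither $\Pf$ nor $\Pu$. Given $(\bH,\ba,\bs)$ and the coins of a normalized decoder,
\begin{equation}\label{eq:post}
\Pr(\bZ=\bz\mid\bH,\ba,\bs,\text{coins})=P(\bz)/P(\cD),\qquad\bz\in\cD.
\end{equation}

\subsection{The Success-Probability Stopping Rule}

A \emph{pattern set} is a set $\cL\subseteq\F^n$ that may depend on $\ba$ but not on $\bH$ or $\bs$. A \emph{search for $\cL$ with miss probability $\eta$} is an algorithm with the following property. For every $\ba$ and every $\bz\in\F^n$, on input $(\bH,\ba,\bH\bz)$ it returns exactly $\cL\cap\cD$, except with probability at most $\eta$ over $\bH$ and its coins.

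Consider nested pattern sets $\cL_0\subseteq\cdots\subseteq\cL_J$. The \emph{success probability} of $\be\in\cL_i\cap\cD$ at stage $i$ is
\begin{equation}\label{eq:suc}
\mathrm P_i^{\mathrm{suc}}(\be)=\frac{P(\be)}{P(\cL_i\cap\cD)+\omega_i},\qquad\omega_i=2^{-r}\bigl(1-P(\cL_i)\bigr).
\end{equation}
Thus the likelihood of the unsearched part of the coset is replaced by its mean. If $\cL_i$ consists of the patterns that agree with one TEP on the MRB, then \eqref{eq:suc} is the formula used for the soft individual stopping rule in \cite[Sec.~VIII-A]{Revisit}. The list form is that of \cite{SOGRAND,SOGCD}.

Given numbers $\lambda_i>1$, the \emph{success-probability decoder} searches $\cL_0,\cL_1,\ldots,\cL_J$ in turn. At stage $i$, it stops and outputs a listed pattern $\be$ if $\mathrm P_i^{\mathrm{suc}}(\be)\ge\lambda_i/(1+\lambda_i)$. Equivalently, $P(\be)>0$ and
\begin{equation}\label{eq:test}
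P(\be)\ge\lambda_i\bigl(P(\cL_i\cap\cD)-P(\be)+\omega_i\bigr).
\end{equation}
At most one pattern can pass this test. If none passes at any stage, the decoder erases. The arithmetic operations in \eqref{eq:test} are charged at unit cost. For rational $p(\alpha)$ they can be carried out exactly in bit operations without affecting any bound below.

\subsection{The Goldreich--Levin Algorithm}

The only algorithmic result that we import is the following \cite{GL}, \cite[Sec.~3.5]{ODonnell}.

\begin{lemma}\label{lem:GL}
There is a randomized algorithm that, given $\delta\in(0,1]$ and query access to $G:\F^n\to\{-1,1\}$, runs in time $\poly(n/\delta)$ and returns at most $4/\delta^2$ vectors. With probability at least $1/2$, they include every $\bc$ with $\widehat G(\bc)\ge\delta$.
\end{lemma}

\section{Undetected Errors and Pattern Search}\label{sec:undetected}

Let $\mathsf A$ be a normalized decoder. For fixed $\ba$ and distinct patterns $\be$ and $\bz$, define
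\begin{align*}
a(\be)&=\Pr\bigl(\mathsf A(\bH,\ba,\bH\be)=\be\bigr),\\
b(\be,\bz)&=\Pr\bigl(\mathsf A(\bH,\ba,\bH\be)=\be\bigm|\bH\bz=\bH\be\bigr).
\end{align*}
Both are unchanged when $\ba$, $\be$ and $\bz$ are permuted together. If the true pattern is $\bz$, the decoder can return $\be$ only when $\bH\bz=\bH\be$, which has probability $2^{-r}$. Therefore
\begin{equation}\label{eq:errors}
\Pf=\E_{\ba}\sum_{\be}P(\be)\bigl(1-a(\be)\bigr),\qquad
\Pu=2^{-r}\,\E_{\ba}\sum_{\bz}P(\bz)\sum_{\be\ne\bz}b(\be,\bz).
\end{equation}
A decoder with few undetected errors must have $b(\be,\bz)$ much smaller than $a(\be)$. That is, it must react to the presence of the competitor $\bz$. The next lemma shows that any such reaction can be used to compute $\bz$.

\begin{lemma}\label{lem:find}
Suppose that $\mathsf A$ always stops within $T$ steps. There is an algorithm $\mathsf F$ that runs in time $T\,\poly(n)$, returns at most $577N$ patterns, and has the following properties. The probability
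\[
f(\bz)=\Pr\bigl(\bz\in\mathsf F(\bH,\ba,\bH\bz)\bigr)
\]
depends only on the type of $(\ba,\bz)$. It satisfies $f(\bz)\ge a(\bz)$ and $\sum_{\bz}f(\bz)\le577N2^r$. For every class $\cT$ that does not contain $\bz$,
\begin{equation}\label{eq:find}
\frac1{|\cT|}\sum_{\be\in\cT}\bigl(a(\be)-b(\be,\bz)\bigr)\le\frac1{12}+2f(\bz).
\end{equation}
\end{lemma}

\begin{IEEEproof}
The algorithm first runs $\mathsf A$ and lists its output, which gives $f(\bz)\ge a(\bz)$. Then, for each class $\cT$, it draws $\be$ uniformly from $\cT$ and draws one string of coins for $\mathsf A$. For $\bu\in\F^n$, put
\[
\bH_{\bu}=\bH+(\bs+\bH\be)\bu^{\tr}.
\]
Let $G(\bu)=1$ if $\mathsf A(\bH_{\bu},\ba,\bH_{\bu}\be)=\be$ with these coins, and let $G(\bu)=-1$ otherwise. The algorithm applies Lemma~\ref{lem:GL} to $G$ with $\delta=1/12$, and it lists $\be+\bc$ for each of the at most $576$ vectors $\bc$ returned.

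Suppose that $\bs=\bH\bz$ with $\bz\notin\cT$, and fix $\be$ and $\bu$. With $\bc=\bz+\be\ne\mathbf0$, we have $\bH_{\bu}=\bH(\mathbf I+\bc\bu^{\tr})$. If $\bu\cdot\bc=0$, then $\mathbf I+\bc\bu^{\tr}$ is invertible, and $\bH_{\bu}$ is uniform. If $\bu\cdot\bc=1$, then $\mathbf I+\bc\bu^{\tr}$ has kernel $\{\mathbf0,\bc\}$, and $\bH_{\bu}$ is uniform among the matrices that annihilate $\bc$. Each case holds for half of all $\bu$. Averaging over $\bH$ and the coins gives
\[
\E\,\widehat G(\bc)=\tfrac12\bigl(2a(\be)-1\bigr)-\tfrac12\bigl(2b(\be,\bz)-1\bigr)=a(\be)-b(\be,\bz).
\]
Since $\widehat G(\bc)\le1$, the event $\widehat G(\bc)\ge1/12$ has probability at least $a(\be)-b(\be,\bz)-1/12$. On this event, $\bz$ is listed with probability at least $1/2$. Averaging over $\be\in\cT$ proves \eqref{eq:find}.

The lower bounds just obtained for $f(\bz)$ depend only on types. They therefore remain valid when the algorithm is preceded by a uniformly random permutation of the positions, and this makes $f$ a function of the type. Finally, if $\bs$ is uniform and independent of $\bH$, then
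\[
f(\bz)=2^r\Pr\bigl(\bH\bz=\bs,\ \bz\in\mathsf F(\bH,\ba,\bs)\bigr).
\]
Summing over $\bz$ gives $\sum_{\bz}f(\bz)\le577N2^r$.
\end{IEEEproof}

\section{Amplification of a Pattern Search}\label{sec:amp}

The algorithm $\mathsf F$ may find a pattern for only a small fraction of the codes. Repeating it does not help, because the code stays the same. We instead change $\bH$ in a way that allows the new syndrome to be guessed cheaply.

\subsection{Low-Rank Perturbations}

Let $\bh_1,\ldots,\bh_r$ be the rows of $\bH$, let $m$ be a positive integer, and let $\cI\subseteq\{1,\ldots,r\}$. The random matrix $\bH^{\cI}$ is formed as follows. Draw $\bB\in\F^{m\times n}$ and row vectors $\bx_1,\ldots,\bx_r\in\F^m$, uniformly and independently. Row $i$ of $\bH^{\cI}$ is $\bh_i+\bx_i\bB$ if $i\notin\cI$, and it is a new uniformly random row if $i\in\cI$.

\begin{lemma}\label{lem:smooth}
Let $\phi:\F^{r\times n}\to[0,1]$ have mean at least $\delta>0$, and let $j\ge1$ be an integer. For all but a fraction $(4r^32^{-m}/\delta^2)^j$ of the matrices $\bH$, there is a set $\cI$ with $|\cI|<j$ and $\E[\phi(\bH^{\cI})\mid\bH]\ge\delta/2$.
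\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:smooth}.
\end{IEEEproof}

The exceptional fraction is exponentially small in the product $mj$. The cost of using the lemma is exponential only in the sum $m+j\log n$, which leads to a square-root overhead.

\subsection{The Amplified Search}

\begin{theorem}\label{thm:amp}
Let $\mathsf F$ be a randomized algorithm that maps $(\bH,\bs)$ to a list of patterns in time $T$. For $0<\delta\le1$ and $\ell\ge\log n$, there is an algorithm $\mathsf F^+$ with running time $T\delta^{-3}2^{O(\sqrt{\ell\log n})}$ such that, for every $\bz$,
\[
\Pr\bigl(\bz\in\mathsf F(\bH,\bH\bz)\bigr)\ge\delta
\quad\Longrightarrow\quad
\Pr\bigl(\bz\notin\mathsf F^+(\bH,\bH\bz)\bigr)\le2^{1-\ell}.
\]
The conclusion also holds conditionally on $\bH\bc=\mathbf0$, for any fixed $\bc\ne\mathbf0$.
\end{theorem}

\begin{IEEEproof}
Choose
\[
m=\Bigl\lceil\sqrt{\ell\log n}+\log(4r^3/\delta^2)\Bigr\rceil,\qquad j=\Bigl\lceil\sqrt{\ell/\log n}\Bigr\rceil.
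\]
For every $\cI$ with $|\cI|<j$, the algorithm performs $\lceil2\ell/\delta\rceil$ independent trials. A trial draws $\bH^{\cI}$. The syndrome $\bH^{\cI}\bz$ is determined by $\bs=\bH\bz$, by the $m$ bits $\bB\bz$, and by one further bit for each row in $\cI$. The trial runs $\mathsf F$ for every value of these $m+|\cI|$ bits. The algorithm returns the union of all the lists.

Apply Lemma~\ref{lem:smooth} to the function $\phi(\bH)$ that gives the probability, over the coins alone, that $\bz\in\mathsf F(\bH,\bH\bz)$. For all but a fraction $2^{-\ell}$ of the matrices, there is a set $\cI$ for which each trial lists $\bz$ with probability at least $\delta/2$. All trials for this set fail with probability at most $e^{-\ell}$. The total failure probability is at most $2^{1-\ell}$. The number of calls to $\mathsf F$ is at most
\[
(r+1)^j\,\lceil2\ell/\delta\rceil\,2^{m+j}=\delta^{-3}2^{O(\sqrt{\ell\log n})}.
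\]
Polynomial factors in $n$ are absorbed here because $\ell\ge\log n$.

To obtain the last assertion, we repeat the procedure for each position $u$, after replacing column $u$ of $\bH$ by a new uniform column. We try both values of $z_u$ to obtain the new syndrome. If $\bH$ is conditioned on $\bH\bc=\mathbf0$ and $c_u=1$, then the columns other than $u$ are independent and uniform, so the modified matrix is uniform. It is also uniform when there is no conditioning. This step multiplies the time by $2n$.
\end{IEEEproof}

\section{Optimality of the Stopping Rule}\label{sec:rules}

Throughout this section, the error targets $\ef=2^{-J}$ and $\eu\le\ef$ are negative integer powers of two. Other targets can be rounded up, which costs a factor of two. A decoder \emph{meets the targets} if $\Pf\le\ef$ and $\Pu\le\eu$. The success-probability decoder uses the thresholds given by
\begin{equation}\label{eq:lambda}
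\lambda_i=\frac{2^{1-i}(J-i+1)^2}{\eu},\qquad0\le i\le J.
\end{equation}
Note that $\lambda_i\ge\lambda_J=2\ef/\eu\ge2$.

\begin{definition}\label{def:adm}
Nested pattern sets $\cL_0\subseteq\cdots\subseteq\cL_J$ are \emph{admissible} if each pair $(\ba,\be)$ can be assigned a stage $\iota(\be)\in\{0,\ldots,J,\infty\}$ such that $\be\in\cL_{\iota(\be)}$ whenever $\iota(\be)$ is finite, and
\begin{align}
\Pr\bigl(\iota(\bZ)>i\bigr)&\le4\cdot2^{-i}\qquad(0\le i\le J),\label{eq:A1}\\
\E_{\ba}\sum_{\be:\,\iota(\be)<\infty}\omega_{\iota(\be)}&\le4\eu.\label{eq:A2}
\end{align}
\end{definition}

Condition \eqref{eq:A1} says that the true pattern usually has an early stage. Condition \eqref{eq:A2} says that enough of its competitors have been searched by that stage. Neither condition involves the code. We show that every decoder yields admissible sets, and that admissible sets suffice for the stopping rule.

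\subsection{Pattern Sets Obtained from an Arbitrary Decoder}

\begin{theorem}\label{thm:nec}
Suppose that a decoder meets the targets with average time at most $t$, where $t\ge1$. Then there are admissible sets $\cL_0\subseteq\cdots\subseteq\cL_J$ with the following properties.
\begin{enumerate}
\item Membership in $\cL_i$ and the stage $\iota$ depend only on the type, and $|\cL_i|=O((J+1)N2^r)$.
\item The set $\cL_i$ has a search with miss probability $\eu/(J+1)$ and running time $2^it\cdot2^{O(\sqrt{\log n\log(n/\eu)})}$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Let $\mathsf A$ be the normalized decoder. Let $\mathsf A_i$ be the same, except that it erases if the original decoder has not stopped after $2^it$ steps. By Markov's inequality, $\mathsf A_i$ fails with probability at most $\ef+2^{-i}\le2^{1-i}$. Denote by $a_i$, $b_i$, $\mathsf F_i$ and $f_i$ the objects of Section~\ref{sec:undetected} for $\mathsf A_i$. Define
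\[
\mathcal M_i=\{\bz:f_i(\bz)\ge1/12\},\qquad\cL_i=\mathcal M_0\cup\cdots\cup\mathcal M_i,\qquad\iota(\be)=\min\{i\le J:a_i(\be)\ge1/2\},
\]
where the minimum of the empty set is $\infty$. By Lemma~\ref{lem:find}, these depend only on types, and $|\mathcal M_i|\le12\cdot577N2^r$. This proves the first property.

Since $f_i\ge a_i$, we have $\be\in\cL_{\iota(\be)}$ whenever $\iota(\be)$ is finite. If $\iota(\be)>i$, then $1-a_i(\be)>1/2$. Hence the first identity in \eqref{eq:errors}, applied to $\mathsf A_i$, gives \eqref{eq:A1}.

Next, let $\cT$ be a class with finite stage $i$, and let $\bz\notin\cL_i$. Then $\bz\notin\cT$ and $f_i(\bz)<1/12$. Every pattern output by $\mathsf A_i$ is also output by $\mathsf A$ with the same coins, so $b\ge b_i$. By \eqref{eq:find},
\[
\sum_{\be\in\cT}b(\be,\bz)\ge\sum_{\be\in\cT}b_i(\be,\bz)\ge|\cT|\Bigl(\frac12-\frac1{12}-\frac2{12}\Bigr)=\frac{|\cT|}4.
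\]
Multiply by $2^{-r}P(\bz)$, sum over $\bz\notin\cL_i$, and then sum over all classes with finite stage. The second identity in \eqref{eq:errors} now gives \eqref{eq:A2}.

It remains to construct the searches. Fix $\ba$, and apply Theorem~\ref{thm:amp} to $\mathsf F_i$ with $\delta=1/12$. From the output, remove repetitions and all patterns outside $\mathcal M_i\cap\cD$. Suppose that the input syndrome is $\bH\bz$. If $\bz\in\mathcal M_i$, it is missed with probability at most $2^{1-\ell}$. Any other $\bz'\in\mathcal M_i$ lies in $\cD$ with probability $2^{-r}$. Given this event, it is missed with probability at most $2^{1-\ell}$, by the conditional assertion of Theorem~\ref{thm:amp} with $\bc=\bz+\bz'$. The miss probability is therefore at most
\[
2^{1-\ell}\bigl(1+2^{-r}|\mathcal M_i|\bigr)=O(N2^{-\ell}).
\]
As $J\le\log(1/\eu)$, this is at most $\eu/(J+1)^2$ for a suitable $\ell=\Theta(\log(n/\eu))$. Running the searches for $\mathcal M_0,\ldots,\mathcal M_i$ gives the required search for $\cL_i$.
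\end{IEEEproof}

\subsection{Performance of the Rule on Admissible Sets}

\begin{theorem}\label{thm:suf}
Suppose that $\cL_0\subseteq\cdots\subseteq\cL_J$ are admissible, that each is searched with miss probability $\eu/(J+1)$, and that some decoder, however slow, meets the targets. Then the success-probability decoder with \eqref{eq:lambda} satisfies
\[
\Pf\le35\ef,\qquad\Pu\le10\eu,
\]
and it reaches stage $i$ with probability at most $51(J+1)^22^{-i}$.
\end{theorem}

\begin{IEEEproof}
Let $\mathsf A$ be a normalized decoder that meets the targets. We first analyze the \emph{ideal} success-probability decoder, whose searches never miss. Its stopping stage and output are functions of $(\bH,\ba,\bs)$.

\emph{Rejection of the true pattern.} If $\bZ$ is not listed at stage $i$, or is listed and violates \eqref{eq:test}, then one of the following events occurs:
\[
\iota(\bZ)>i;\qquad\quad\iota(\bZ)\le i\ \text{and}\ P(\bZ)<2\lambda_i\omega_i;\qquad\quad P(\bZ)<2\lambda_iP(\cD\setminus\{\bZ\}).
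\]
The first has probability at most $4\cdot2^{-i}$. Since $\omega_i\le\omega_{\iota(\be)}$ for $\iota(\be)\le i$, the second has probability at most $8\lambda_i\eu$ by \eqref{eq:A2}.

For the third event, the part on which $\mathsf A$ fails has probability at most $\ef$. Suppose that $\mathsf A$ outputs a pattern $\be$ with $P(\be)<2\lambda_iP(\cD\setminus\{\be\})$. By \eqref{eq:post}, the conditional probability that this output is correct is at most $2\lambda_i$ times the conditional probability that it is wrong. The remaining part therefore has probability at most $2\lambda_i\eu$. In total,
\begin{equation}\label{eq:reject}
\Pr(\bZ\text{ does not pass at stage }i)\le5\cdot2^{-i}+10\lambda_i\eu\le25(J-i+1)^22^{-i}.
\end{equation}

\emph{Undetected errors with the true pattern listed.} Suppose that the ideal decoder outputs $\be$ at stage $i$, and consider the event $\bZ\in\cL_i\setminus\{\be\}$. If $\mathsf A$ also outputs $\be$, this event is an undetected error of $\mathsf A$. Otherwise $\bZ=\be$ would be a failure of $\mathsf A$. By \eqref{eq:post} and \eqref{eq:test}, the conditional probability of $\bZ=\be$ is at least $\lambda_J$ times that of our event. These errors thus have total probability at most $\eu+\ef/\lambda_J=3\eu/2$.

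\emph{Undetected errors with the true pattern unlisted.} For a pattern $\be$, let $\nu(\be)$ be the first stage $i$ at which $\be\in\cL_i$ and $P(\be)\ge\lambda_i\omega_i$. A pattern without such a stage is never output. If $\be$ is output at a stage where $\bZ$ is not listed, then $\bZ\notin\cL_{\nu(\be)}$ and $\bH\bZ=\bH\be$. Given $\ba$, these two conditions hold together with probability $\omega_{\nu(\be)}$.

We sum this bound over $\be$. The patterns with $\iota(\be)\le\nu(\be)$ contribute at most $4\eu$ by \eqref{eq:A2}. A pattern with $\nu(\be)=i<\iota(\be)$ contributes at most $P(\be)/\lambda_i$. By \eqref{eq:A1}, all patterns of this second kind contribute at most
\[
\sum_{i=0}^J\frac{\Pr(\iota(\bZ)>i)}{\lambda_i}\le2\eu\sum_{j\ge1}\frac1{j^2}<\frac72\eu.
\]

The ideal decoder therefore has $\Pu\le9\eu$. By \eqref{eq:reject}, it erases with probability at most $25\ef$, and it reaches stage $i$ with probability at most $50(J+1)^22^{-i}$. The actual decoder behaves identically unless one of the $J+1$ searches misses. This has probability at most $\eu\le\ef\le2^{-i}$, and the three bounds follow.
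\end{IEEEproof}

\subsection{Comparison with All Decoders}

\begin{theorem}\label{thm:main}
Consider the uniform parity-check ensemble on a binary-input memoryless symmetric channel with finitely many outputs, and let $\eu\le\ef$ be negative integer powers of two. Suppose that some decoder has $\Pf\le\ef$, $\Pu\le\eu$ and average time at most $t$, where $t\ge1$. Then there is a success-probability decoder, with thresholds given by \eqref{eq:lambda}, that has $\Pf\le35\ef$, $\Pu\le10\eu$ and average time
\[
t\cdot2^{O\left(\sqrt{\log n\,\log(n/\eu)}\right)}.
\]
It uses the given decoder only as a subroutine, together with a table of $O(N\log(1/\ef))$ entries that does not depend on the code.
\end{theorem}

\begin{IEEEproof}
Use the sets and searches of Theorem~\ref{thm:nec} in Theorem~\ref{thm:suf}. The table stores, for each type and stage, whether the type belongs to $\cL_i$. It also stores $\omega_i$, which depends on $\ba$ only through the number of positions at each level. Stage $i$, including the test \eqref{eq:test}, takes time at most $2^itK$, where $K=2^{O(\sqrt{\log n\log(n/\eu)})}$. The average time is at most $51(J+1)^3tK$, and the factor $51(J+1)^3$ is absorbed into $K$.
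\end{IEEEproof}

\begin{remark}
The sets $\cL_i$ are fixed once the reliabilities are known. The theorem therefore also covers decoders with discarding rules, such as those of \cite{Revisit}, which adapt the search to the distances seen so far. Up to the stated factors, the only adaptivity needed outside the searches is the test \eqref{eq:test}.
\end{remark}

\section{Complexity Analysis and Comparisons}\label{sec:bsc}

We now fix a rate $R\in(0,1)$ and put $r=\lceil(1-R)n\rceil$. Let $\wgv<1/2$ satisfy $h(\wgv)=1-R$. When we speak of complexity exponents, an algorithm is a randomized program with $\poly(n)$ bits of advice for each length $n$.

\subsection{The Complexity Exponent of Syndrome Decoding}

For $0<w\le1/2$, let $\kappa(w)$ be the infimum of the numbers $\theta\ge0$ with the following property. Some algorithm of time $2^{\theta n+o(n)}$, given $(\bH,\bH\bz)$ for a uniformly random $\bz$ of weight $\lfloor wn\rfloor$, returns a list that contains $\bz$ with probability $2^{-o(n)}$. The analyses in \cite{Prange,BJMM,RLPN} aim at upper bounds on this function. Its definition asks for very little, but it also governs worst-case errors.

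\begin{corollary}\label{cor:worst}
Let $\theta>\kappa(w)$ and $c>0$. There is an algorithm of time $2^{\theta n+o(n)}$ that, for every $\bz$ of weight at most $wn$, lists $\bz$ from $(\bH,\bH\bz)$ with probability at least $1-2^{-cn}$. For $c=3$ and all but a fraction $2^{-n}$ of the matrices $\bH$, it lists all codewords within distance $wn$ of any given word with probability at least $1-2^{-n}$. Moreover,
\begin{equation}\label{eq:cont}
\kappa(w)\le\kappa(w')\le\kappa(w)+h(w'-w),\qquad w\le w'\le1/2.
\end{equation}
\end{corollary}

\begin{IEEEproof}
After a random permutation of the positions, every pattern of weight $\lfloor wn\rfloor$ is found with the same probability $2^{-o(n)}$. Apply Theorem~\ref{thm:amp} with $\ell=cn+\log n$. Now let $\bz$ be lighter. As $i$ runs from $0$ to $n$, complementing the first $i$ positions changes the weight of $\bz$ in unit steps, and the final weight is at least $n/2$. Some $i$ therefore gives weight $\lfloor wn\rfloor$, and we try them all. This proves the first assertion.

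For $c=3$, the conditional probabilities of missing $\bz$ given $\bH$, summed over all $\bz$ of weight at most $wn$, have mean at most $2^{-2n}$. Markov's inequality gives the second assertion. The left inequality in \eqref{eq:cont} follows from the first assertion. The right one follows by guessing $\lfloor w'n\rfloor-\lfloor wn\rfloor$ of the error positions.
\end{IEEEproof}

\subsection{The Least Average Complexity on the BSC}

Consider a BSC with crossover probability $0<p<\wgv$ and capacity $C=1-h(p)$. Put
\[
\Delta(v)=v\log\frac vp+(1-v)\log\frac{1-v}{1-p},\qquad p\le v\le\frac12.
\]
This function is continuous and strictly increasing, with $\Delta(p)=0$. A sequence of decoders \emph{attains} the pair $(\Ef,\Eu)$, where $0<\Ef\le\Eu<\infty$, if
\[
\Pf\le2^{-n\Ef+o(n)},\qquad\Pu\le2^{-n\Eu+o(n)}.
\]

\begin{theorem}\label{thm:bsc}
Suppose that some sequence of decoders for the ensemble, however slow, attains $(\Ef,\Eu)$ on this BSC. Then $\Delta(\vf)=\Ef$ for some $\vf\in(p,\wgv]$, and
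\[
w(v)=\min\bigl\{w\in[v,\wgv]:\ \Delta(w)+1-R-h(v)\ge\Eu\bigr\}
\]
exists for every $v\in[p,\vf]$. Among all algorithms that attain $(\Ef,\Eu)$ with average time at most $2^{\theta n+o(n)}$, the infimum of $\theta$ is
\begin{equation}\label{eq:bsc}
\theta^\star=\max_{p\le v\le\vf}\bigl\{\kappa(w(v))-\Delta(v)\bigr\}.
\end{equation}
Success-probability decoders whose pattern sets are Hamming balls approach this infimum.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:bsc}.
\end{IEEEproof}

In words, an error of weight $vn$ occurs with probability about $2^{-n\Delta(v)}$. Before accepting it, every decoder must spend the time of a complete search up to radius $w(v)n$.

\subsection{Comparison with Ideal Stopping and with Forney's Rule}

Suppose first that $\Eu=\Ef$, and that this value does not exceed the random coding exponent $\min_{p\le v\le\wgv}\{\Delta(v)+1-R-h(v)\}$. Then $w(v)=v$, so nothing heavier than the true pattern has to be searched. In this regime the ideal stopping assumed in \cite{Guesswork} gives the correct exponent, even when the search is the fastest possible.

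A stricter target for undetected errors changes the picture. Taking $v=p$ in \eqref{eq:bsc} gives
\[
\theta^\star\ge\kappa(w(p)),\qquad\Delta(w(p))=\max\{0,\ \Eu-(C-R)\},
\]
and this bound becomes tight as $\Ef\to0$. In that limit, undetected error exponents up to $C-R$ cost no more than finding a typical error. Any larger exponent forces a wider search on typical received words. As $\Eu$ approaches Forney's decision-feedback exponent $C-R+\Delta(\wgv)$ \cite{Forney}, the bound tends to $\kappa(\wgv)$, however small the fixed crossover probability is.

\section{Conclusion}\label{sec:conclusion}

We compared the success-probability stopping rule with all decoding algorithms, for random linear codes on binary-input symmetric channels with finitely many outputs. With a suitable search, the rule matches any decoder within constant factors in both error probabilities, and within a factor $2^{O(\sqrt{\log n\log(n/\eu)})}$ in average time. On the BSC, the trade-off between the two error exponents and the average complexity is determined by the single function $\kappa$. A larger gain in complexity for this ensemble must come from a faster search.

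The results have limits. They do not show that re-encoding from the MRB is the best search, and they do not determine $\kappa$. They concern ensemble averages, so they do not apply to a particular BCH code or to decoders with free preprocessing of the code. The unquantized Gaussian channel is not covered. Finally, the overhead in Theorem~\ref{thm:main} is too large for the construction to be used at short block lengths.

\appendices

\section{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}

We reveal the rows of $\bH$ one at a time, and we decide whether $i\in\cI$ after seeing $\bh_i$. Consider the random matrix whose first $i$ rows are formed as in $\bH^{\cI}$ and whose other rows are new and uniform. Let $\Phi_i$ be the mean of $\phi$ on this matrix, given $\bh_1,\ldots,\bh_i$. The matrix $\bB$ is averaged out in $\Phi_i$. Thus $\Phi_0\ge\delta$ and $\Phi_r=\E[\phi(\bH^{\cI})\mid\bH]$.

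Fix $\bh_1,\ldots,\bh_{i-1}$, and hence the first $i-1$ decisions. Let $\psi_{\bB}(\bh)\in[0,1]$ be the mean of $\phi$, given $\bB$, when the first $i-1$ rows are formed as decided, row $i$ equals $\bh$, and the later rows are uniform. Put
\[
\Psi(\bh)=\E_{\bB,\bx}\,\psi_{\bB}(\bh+\bx\bB).
\]
The mean of $\Psi$ over a uniform $\bh$ is $\Phi_{i-1}$. The decision $i\in\cI$ gives $\Phi_i=\Phi_{i-1}$, and the decision $i\notin\cI$ gives $\Phi_i=\Psi(\bh_i)$.

Averaging over $\bx$ removes every Fourier coefficient $\widehat{\psi_{\bB}}(\bm\xi)$ with $\bB\bm\xi\ne\mathbf0$. Therefore
\[
\widehat\Psi(\bm\xi)=\E_{\bB}\bigl[\mathbf1\{\bB\bm\xi=\mathbf0\}\,\widehat{\psi_{\bB}}(\bm\xi)\bigr].
\]
For $\bm\xi\ne\mathbf0$, the event $\bB\bm\xi=\mathbf0$ has probability $2^{-m}$. The Cauchy--Schwarz inequality and Parseval's identity give
\[
\mathrm{Var}(\Psi)=\sum_{\bm\xi\ne\mathbf0}\widehat\Psi(\bm\xi)^2\le2^{-m}\,\E_{\bB}\sum_{\bm\xi}\widehat{\psi_{\bB}}(\bm\xi)^2\le2^{-m}.
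\]

We put $i$ in $\cI$ exactly when $\Psi(\bh_i)<\Phi_{i-1}-\delta/(2r)$. In either case $\Phi_i\ge\Phi_{i-1}-\delta/(2r)$, so $\Phi_r\ge\delta/2$ for every $\bH$. By Chebyshev's inequality, the probability of $i\in\cI$ given the earlier rows is at most $\beta=4r^22^{-m}/\delta^2$. By successive conditioning, any $j$ prescribed indices all belong to $\cI$ with probability at most $\beta^j$. Hence
\[
\Pr(|\cI|\ge j)\le\binom rj\beta^j\le(r\beta)^j,
\]
which proves the lemma.

\section{Proof of Theorem~\ref{thm:bsc}}\label{app:bsc}

On the BSC, a class is a Hamming sphere. For $p\le v\le1/2$, the sphere of radius $\lfloor vn\rfloor$ has size $2^{nh(v)+o(n)}$ and probability $2^{-n\Delta(v)+o(n)}$. The ball of radius $vn$ has size at most $2^{nh(v)}$, and its complement has probability at most $2^{-n\Delta(v)}$. Write
\[
g(v)=\Eu-\bigl(1-R-h(v)\bigr).
\]

\emph{Existence of $\vf$ and $w(v)$.} Take decoders that attain $(\Ef,\Eu)$. Choose targets $\ef=2^{-n\Ef+o(n)}$ and $\eu=2^{-n\Eu+o(n)}$, with $\eu\le\ef$, that they meet. Apply Theorem~\ref{thm:nec}.

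Fix $v\in[p,1/2]$ with $\Delta(v)<\Ef$, and let $\cT$ be the sphere of radius $\lfloor vn\rfloor$. Put $i=\lceil\log(5/P(\cT))\rceil=n\Delta(v)+o(n)$, so that $i\le J$ for large $n$. The stage $\iota$ is constant on $\cT$, and $4\cdot2^{-i}<P(\cT)$. By \eqref{eq:A1}, the stage of $\cT$ is at most $i$. Hence $\cT\subseteq\cL_i$, and \eqref{eq:A2} gives $|\cT|\omega_i\le4\eu$. That is,
\[
1-P(\cL_i)\le2^{-ng(v)+o(n)}.
\]
Since $\cL_i$ is a union of spheres, we obtain the following statement for each fixed $u\in[p,1/2]$ and all large $n$:
\begin{equation}\label{eq:contains}
\cL_i\text{ contains the sphere of radius }\lfloor un\rfloor\quad\text{if }u=v\text{ or }\Delta(u)<g(v).
\end{equation}

On the other hand, $|\cL_i|\le2^{r+o(n)}$, so every $u$ covered by \eqref{eq:contains} is at most $\wgv$. This forces $\Ef\le\Delta(\wgv)$, so $\vf$ exists. It also forces $g(v)\le\Delta(\wgv)$ for $v<\vf$, and by continuity for $v=\vf$. Thus
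\[
w(v)=\max\bigl\{v,\ \Delta^{-1}(\max\{g(v),0\})\bigr\}
\]
exists, and it is continuous and nondecreasing. By \eqref{eq:cont}, the maximum in \eqref{eq:bsc} exists as well.

\emph{Lower bound.} Suppose that the decoders above are given by an algorithm with average time at most $2^{\theta n+o(n)}$. The search for $\cL_i$ then takes time $2^{n(\theta+\Delta(v))+o(n)}$ and needs only polynomially many further bits of advice. It finds each pattern of $\cL_i$ with probability $1-o(1)$. Hence $\kappa(u)\le\theta+\Delta(v)$ for every $u$ covered by \eqref{eq:contains}. These values of $u$ include $w(v)$ or approach it. By continuity,
\[
\kappa(w(v))-\Delta(v)\le\theta
\]
for $v<\vf$, and then also for $v=\vf$. Therefore $\theta\ge\theta^\star$.

\emph{Upper bound.} Fix $\eta>0$, and choose $p=v_0<v_1<\cdots<v_M=\vf$ with $\Delta(v_j)-\Delta(v_{j-1})\le\eta$. Enlarge the targets by factors $2^{o(n)}$, if necessary, so that
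\[
M2^{-n\Eu}\le\eu\le\ef,\qquad2^{-n\Ef}\le\ef.
\]
Put $i_j=\lfloor n\Delta(v_{j-1})\rfloor$ for $1\le j\le M$, and put $i_{M+1}=J+1$. For large $n$, we have $0=i_1<\cdots<i_M\le J$. For $i_j\le i<i_{j+1}$, let $\cL_i$ be the ball of radius $w(v_j)n$. These sets are nested. Assign to $\be$ the stage $i_j$, where $j\ge1$ is the first index such that $\be$ has weight at most $v_jn$. Assign the stage $\infty$ if there is no such index.

Since $w(v_j)\ge v_j$, we have $\be\in\cL_{\iota(\be)}$ whenever the stage is finite. If $i_j\le i<i_{j+1}$ and $\iota(\bZ)>i$, then $\bZ$ has weight greater than $v_jn$. This has probability at most $2^{-n\Delta(v_j)}$, which is at most $2^{-i_{j+1}}$ for $j<M$ and at most $2^{-J}$ for $j=M$. Hence \eqref{eq:A1} holds. Condition \eqref{eq:A2} holds because
\[
\sum_{\be:\,\iota(\be)<\infty}\omega_{\iota(\be)}\le\sum_{j=1}^M2^{nh(v_j)}\,2^{-r}\,2^{-n\Delta(w(v_j))}\le M2^{-n\Eu}.
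\]

Apply Corollary~\ref{cor:worst} with $c=\Eu+2$, and discard listed patterns outside $\cL_i\cap\cD$. By a union bound over all patterns, this is a search for $\cL_i$ with miss probability $2^{-n(\Eu+1)}\le\eu/(J+1)$ for large $n$. For $i_j\le i<i_{j+1}$, it takes time $2^{n(\kappa(w(v_j))+\eta)+o(n)}$. By Theorem~\ref{thm:suf}, the resulting success-probability decoder attains $(\Ef,\Eu)$. The exponent of its average time is at most
\[
\max_{1\le j\le M}\bigl\{\kappa(w(v_j))+\eta-\Delta(v_{j-1})\bigr\}\le\theta^\star+2\eta.
\]
Since $\eta$ is arbitrary, the theorem follows.

\begin{thebibliography}{99}
\bibitem{Shannon} C. E. Shannon, ``A mathematical theory of communication,'' \emph{Bell Syst. Tech. J.}, vol.~27, 1948.
\bibitem{PPV} Y. Polyanskiy, H. V. Poor, and S. Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~5, 2010.
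\bibitem{FL} M. P. C. Fossorier and S. Lin, ``Soft-decision decoding of linear block codes based on ordered statistics,'' \emph{IEEE Trans. Inf. Theory}, vol.~41, no.~5, 1995.
\bibitem{Revisit} C. Yue, M. Shirvanimoghaddam, B. Vucetic, and Y. Li, ``A revisit to ordered statistics decoding: Distance distribution and decoding rules,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~7, 2021, arXiv:2004.04913.
\bibitem{PBOSD} C. Yue, M. Shirvanimoghaddam, G. Park, O.-S. Park, B. Vucetic, and Y. Li, ``Probability-based ordered-statistics decoding for short block codes,'' \emph{IEEE Commun. Lett.}, vol.~25, no.~6, 2021.
\bibitem{SOGRAND} P. Yuan, M. M\'edard, K. Galligan, and K. R. Duffy, ``Soft-output (SO) GRAND and iterative decoding to outperform LDPC codes,'' \emph{IEEE Trans. Wireless Commun.}, 2025.
\bibitem{SOGCD} K. R. Duffy, P. Yuan, J. Griffin, and M. M\'edard, ``Soft-output guessing codeword decoding,'' \emph{IEEE Commun. Lett.}, 2025.
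\bibitem{Guesswork} C. Yue, C. She, B. Vucetic, and Y. Li, ``The guesswork of ordered statistics decoding: Guesswork complexity and decoder design,'' arXiv:2403.18488.
\bibitem{Neural} T. Akyildiz and H. Mahdavifar, ``Cost-aware neural early stopping for local constraint OSD decoders,'' arXiv:2603.20385, 2026.
\bibitem{Certified} J. Hwang, B.-S. Won, and U. Hwang, ``Certified adaptive list decoding for error-correcting codes,'' arXiv:2610.27805, 2026.
\bibitem{Forney} G. D. Forney, Jr., ``Exponential error bounds for erasure, list, and decision feedback schemes,'' \emph{IEEE Trans. Inf. Theory}, vol.~14, no.~2, 1968.
\bibitem{JB} I. M. Jacobs and E. R. Berlekamp, ``A lower bound to the distribution of computation for sequential decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~13, no.~2, 1967.
\bibitem{Arikan} E. Ar{\i}kan, ``An inequality on guessing and its application to sequential decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~1, 1996.
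\bibitem{BMA} A. Valembois and M. Fossorier, ``Box and match techniques applied to soft-decision decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~5, 2004.
\bibitem{BJMM} A. Becker, A. Joux, A. May, and A. Meurer, ``Decoding random binary linear codes in $2^{n/20}$: How $1+1=0$ improves information set decoding,'' in \emph{Proc. EUROCRYPT}, 2012.
\bibitem{Prange} E. Prange, ``The use of information sets in decoding cyclic codes,'' \emph{IRE Trans. Inf. Theory}, vol.~8, no.~5, 1962.
\bibitem{RLPN} K. Carrier, T. Debris-Alazard, C. Meyer-Hilfiger, and J.-P. Tillich, ``Statistical decoding 2.0: Reducing decoding to LPN,'' in \emph{Proc. ASIACRYPT}, 2022, arXiv:2208.02201.
\bibitem{Silas} S. Silas, ``List decoding binary LDPC codes up to capacity in subexponential time,'' arXiv:2612.45669.
\bibitem{GL} O. Goldreich and L. A. Levin, ``A hard-core predicate for all one-way functions,'' in \emph{Proc. ACM STOC}, 1989.
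\bibitem{IN} R. Impagliazzo and M. Naor, ``Efficient cryptographic schemes provably as secure as subset sum,'' \emph{J. Cryptology}, vol.~9, no.~4, 1996.
\bibitem{FS} J.-B. Fischer and J. Stern, ``An efficient pseudo-random generator provably as secure as syndrome decoding,'' in \emph{Proc. EUROCRYPT}, 1996.
\bibitem{AGGS} V. R. Asadi, A. Golovnev, T. Gur, and I. Shinkar, ``Worst-case to average-case reductions via additive combinatorics,'' in \emph{Proc. ACM STOC}, 2022.
\bibitem{kSUM} S. Agrawal, S. Saha, N. I. Schwartzbach, A. Vanukuri, and P. N. Vasudevan, ``$k$-SUM in the sparse regime: Complexity and applications,'' in \emph{Proc. CRYPTO}, 2024.
\bibitem{CG} B. Chor and O. Goldreich, ``Unbiased bits from sources of weak randomness and probabilistic communication complexity,'' \emph{SIAM J. Comput.}, vol.~17, no.~2, 1988.
\bibitem{Zuckerman} D. Zuckerman, ``Simulating BPP using a general weak random source,'' \emph{Algorithmica}, vol.~16, 1996.
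\bibitem{ODonnell} R. O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge Univ. Press, 2014.
\end{thebibliography}

\end{document}
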